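# Limits of Data-Driven Mirror Descent: Lower Bounds in the Plane for Arbitrary Mirror Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned mirror descent (LMD) fits a mirror map and a sequence of step-sizes to a class of optimization problems. We ask whether this can improve the $\mathcal O(1/\sqrt N)$ rate of mirror descent on nonsmooth convex problems. We consider mirror descent without momentum, run with exact mirror maps or with stored dual variables. For each horizon $N$, our problem class consists of rotations and translations of one piecewise-linear function on $\mathbb R^2$.

For every mirror map and every predetermined schedule, the expected sum of the first $N$ optimality gaps is $\Omega(\sqrt N)$, which the Euclidean subgradient method matches. The last iterate has expected gap $\Omega(1/\sqrt N)$ if the iterates stay within distance $2^{N^{1/4}}$ of the start, or if the potential is even. With neither condition, we obtain $\Omega(1/N)$ on a related class. If the iterates and the normalized step-sizes are both at most $2^{N^{1/4}}$, the $\Omega(1/\sqrt N)$ bound holds even for step-sizes chosen with full knowledge of the objective. Cutting-plane methods converge linearly on the same problems.

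## 1 Introduction

Many tasks in imaging and machine learning require solving
$$\min_{x\in\mathbb R^n} f(x)$$
repeatedly, with $f$ drawn from a narrow family. The objective is often convex but nonsmooth, as in total variation denoising or the training of support vector machines. Worst-case theory treats all Lipschitz convex functions alike, so an optimizer adapted to the family might do much better.

### 1.1 Learning the Geometry

Learned mirror descent (Tan et al., 2023) performs this adaptation by training the mirror map and the step-sizes to minimize the unrolled loss $\mathbb E\sum_{k=1}^N f(x^{(k)})$. Tan et al. (2024) add stochastic and accelerated variants, and propose storing the dual variable to improve stability. For Lipschitz objectives, their Theorem 2 gives the rate $\mathcal O(1/\sqrt N)$, plus a term caused by inexact inversion of the mirror map.

In this guarantee, learning affects the constant but not the exponent. This work asks whether a better exponent is available when the class is very small and the mirror map is unrestricted.

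### 1.2 Existing Lower Bounds

The classical $\Omega(1/\sqrt N)$ bound applies to all first-order methods, but needs dimension of order $N$ (Nemirovski & Yudin, 1983; Drori & Teboulle, 2016). In the plane, the center of gravity method reaches accuracy $\varepsilon$ with $\mathcal O(\log(1/\varepsilon))$ queries (Bubeck, 2015, Sec. 2.1). A polynomial lower bound in the plane must therefore use the form of the update.

Such bounds are known when the geometry is fixed or linear. The Euclidean subgradient method zigzags in narrow valleys (Wolfe, 1975; Goffin, 1977; Shor, 1985). Our objective descends from these examples, and we regard the mechanism as known in the Euclidean case. Zamani & Glineur (2023) determine dimension-free last-iterate rates for this method, and Beretta et al. (2026) analyze its last iterate in fixed dimension. For smooth objectives, Arjevani & Shamir (2016) bound linear methods with predetermined coefficients, and Ma & Chen (2026) bound gradient descent with arbitrary predetermined nonnegative step-sizes. The bounds of Dragomir et al. (2022) and Aguirre & Ostrovskii (2026) under relative smoothness concern particular mirror maps in growing dimension.

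In online convex optimization, by contrast, a suitable mirror map is always nearly optimal (Srebro et al., 2011). We know of no earlier polynomial lower bound in fixed dimension that holds for all mirror maps at once.

Our contributions are as follows. Each hard distribution depends on $N$, but not on the mirror map or the step-sizes.

1. **Arbitrary step-sizes.** For every mirror map, on a constant fraction of the instances, no choice of step-sizes gives a gap below a constant multiple of $1/\sqrt N$ in $N$ steps (Theorem 1). This needs a range condition. It suffices that the iterates have norm at most $\sqrt N$, or that the iterates and normalized step-sizes are at most $2^{N^{1/4}}$. On a slightly larger class, the bound extends to any output computed from the run, including ergodic averages (Corollary 1).
2. **The optimal unrolled loss.** For predetermined step-sizes, the bound on the last iterate needs no condition on the size of the steps (Theorem 2). As a consequence, the best unrolled sum of gaps is $\Theta(\sqrt N)$, with no range condition at all (Corollary 2).
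3. **An unrestricted last-iterate bound.** For every mirror map and predetermined schedule, the last iterate has expected gap $\Omega(1/N)$ on a related class (Theorem 3).

### 1.3 Mirror Descent and Learned Mirror Descent

All norms are Euclidean. We write $\Phi$ for the backward potential and $\psi=\Phi^*$ for its convex conjugate. The first query point is the origin.

**Definition 1.** A *geometry* is a convex $\mathcal C^1$ function $\Phi:\mathbb R^2\to\mathbb R$, together with a point $y^{(0)}$, such that $\nabla\Phi(y^{(0)})=0$ and $\psi$ is finite on the disc of radius $2$. Its *scale* is
$$W=\max_{\|x\|\le1}\big\{\psi(x)-\psi(0)-\langle y^{(0)},x\rangle\big\}.$$
It is *even* if $\Phi(y^{(0)}+y)=\Phi(y^{(0)}-y)$ for all $y$.

Given a subgradient oracle $g$, step-sizes $t_k\ge0$ and errors $U_k$, a *run* is a sequence
$$x^{(k)}=\nabla\Phi(y^{(k)}),\qquad y^{(k+1)}=y^{(k)}-t_k\big(g(x^{(k)})+U_k\big).\tag{1}$$

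With $U_k=0$, this covers exact mirror descent with any strongly convex $\mathcal C^1$ potential, whatever its parameterization. It also covers the noise-free dual scheme of Tan et al. (2024, Sec. 5.1). There $\Phi$ is the learned potential $M_\vartheta^*$, which need not be conjugate to the forward potential $M_\theta$.

The primal LMD update has the form (1) with $t_kU_k=y^{(k)}-\nabla M_\theta(\nabla M^*_\vartheta(y^{(k)}))$. We cover it only when these errors are small. Schemes with momentum are not covered.

## 2 A Hard Class in the Plane

Fix $0<a\le\beta\le10^{-4}$. For a unit vector $u$, let $v$ be its rotation by $\pi/2$, and write $z_u=\langle z,u\rangle$ and $z_v=\langle z,v\rangle$. For $h\in\{0,6\}$ and $b\in[-\frac14,\frac14]$, define
$$f(x)=\max\{\,|q|-ap,\ \ 2|q|+8\beta p\,\},\qquad p=x_u-h,\quad q=x_v-b.\tag{2}$$
Let $\mathcal D_{a,\beta}$ be the law of $f$ when $u,h,b$ are independent and uniform. Each $f$ is convex and $3$-Lipschitz, and
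$$f(x)\ge|q|+a|p|.\tag{3}$$
Its minimum is $0$, attained at $x^*=hu+bv$, where $\|x^*\|<7$.

The oracle returns the gradient of an affine piece attaining the maximum, with ties broken by a fixed measurable rule. This is either an *inner gradient* $-au\pm v$ or an *outer gradient* $8\beta u\pm2v$. We call a dual point $y$ *inner* if $x=\nabla\Phi(y)$ satisfies
$$|q|\le-9\beta p.$$
Inner gradients are returned only at inner points. Thus $y_u$ increases only when the primal iterate lies in a thin cone behind $x^*$, and elsewhere the iterate is pushed backwards.

We have $W>0$, as shown in Appendix A.1. Replacing $\Phi$ by $y\mapsto[\Phi(y^{(0)}+Wy)-\Phi(y^{(0)})]/W$ and $t_k$ by $t_k/W$ leaves the primal iterates unchanged. In all lemmas and proofs we therefore assume
$$y^{(0)}=0,\qquad \Phi(0)=0,\qquad W=1.$$

**Lemma 1.** *There is a unit vector $e$, depending only on $\Phi$, such that the following hold for all $u$, all $y$ and $x=\nabla\Phi(y)$.*

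1. *$\Phi\ge0$, $\psi\ge0$, and $\langle x,y\rangle=\Phi(y)+\psi(x)\ge\Phi(y)\ge\|y\|-1$.*
2. *If $|x_v|\le\frac12$, then $|y_v|\le2+2x_uy_u$.*
3. *If $|x_v|\le\frac12$, $x_u\ge5$ and $\langle e,u\rangle\ge\frac12$, then $y_u\ge\frac1{10}$.*

*Proof.* Deferred to Appendix A.1. ∎

The lemma locates the dual point of an accurate iterate. If $h=6$ and $f(x)\le a$, then (3) gives $5\le x_u\le7$ and $|x_v|\le\frac12$. If $h=0$ and $f(x)\le a/4$, then $\|x\|\le\frac12$. Hence
$$h=6,\ \ \langle e,u\rangle\ge\tfrac12,\ \ f(x)\le a\quad\Longrightarrow\quad y_u\ge\tfrac1{10},\ \ |y_v|\le34y_u,\tag{4}$$
$$h=0,\ \ f(x)\le a/4\quad\Longrightarrow\quad\|y\|\le2.\tag{5}$$

We measure progress by the dual wedges
$$V_\gamma(s,m)=\{y:\ y_u\ge s+\gamma|y_v-m|\}.$$
The next lemma shows that a wedge can be entered only from an inner point lying almost level with its apex, however long the step is.

**Lemma 2.** *Let $a=\beta$, $\|U_k\|\le\beta/2$ and $\gamma\in\{2\beta,3\beta\}$. If $y^{(k)}\notin V_\gamma(s,m)$ and $y^{(k+1)}\in V_\gamma(s,m)$, then $y^{(k)}$ is inner and*
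$$|y^{(k)}_u-s|\le\gamma\,|y^{(k)}_v-m|.$$

*Proof.* Write $y=y^{(k)}$ and $d=y^{(k+1)}-y$. An outer gradient gives $d_u\le-7.5\beta t_k$ and $|d_v|\le2.5t_k$. Then $d_u\le-\gamma|d_v|$, so $y_u-\gamma|y_v-m|$ cannot increase.

The gradient is therefore inner. This gives $d_u\le1.5\beta t_k$ and $|d_v|\ge0.75t_k$, so $d_u\le\gamma|d_v|$. Hence
$$s\le y_u+d_u-\gamma|y_v+d_v-m|\le y_u+\gamma|y_v-m|.$$
The other inequality holds because $y\notin V_\gamma(s,m)$. ∎

## 3 Crossing the Valley

By Lemma 2, fast progress requires inner points that are far apart in the direction $v$. A mirror map adapted to one instance can provide them. In this section we show that no mirror map provides them for most instances.

**Assumption 1.** $N\ge1$, $K\ge N^{1/4}$ and $a=\beta=c/K^2$. Here $c\le10^{-4}$ is a positive absolute constant, small enough for Proposition 1 and Lemma 4.

We first treat a bounded part of the dual plane. Say that a list of points *crosses the level $s$ within radius $r$* if there are an inner point $y$ in the list and an inner point $z$ such that
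$$\|y\|,\|z\|\le r,\qquad z_u=s,\qquad|y_u-s|\le3\beta|y_v-z_v|.$$

**Proposition 1.** *Under Assumption 1, fix a geometry, $h$ and $r>0$. For all $(u,b)$ outside a set of probability at most $1/40$, no list of $N$ points crosses every level of an interval of length $r/300$ within radius $r$.*

*Proof.* Deferred to Appendix A.2. ∎

The proof compares two areas. A pair $y,z$ at distance $\ell$ forces a dual rectangle of area of order $\beta\ell^2$ to map into a slightly wider cone. On average over the instances, only a fraction $\mathcal O(\beta)$ of the dual disc maps into that cone.

Distant dual points need a separate argument.

**Definition 2.** A point $y$ is *grazing* for $u$ if $x=\nabla\Phi(y)$ satisfies
$$x_u\le-\frac1{60\beta},\qquad|x_v|\le25\beta|x_u|,\qquad|y_u|\le25\beta|y_v|.$$

At such a point, $x$ and $y$ are nearly orthogonal.

**Lemma 3.** *Let $y$ be inner, with $|y_v|\ge5$ and $y_u\ge-20\beta|y_v|$. If $h=6$, assume also that $y_u\le\frac1{20}+9\beta|y_v|$. Then $y$ is grazing.*

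*Proof.* Put $\rho=-x_u$. Since $y$ is inner, $\rho\ge-h$ and $|x_v|\le0.26+9\beta\rho$. By Lemma 1(1), every inner point therefore satisfies
$$0.74\|y\|-1\le\rho\,(9\beta|y_v|-y_u).\tag{6}$$
Here the left side is at least $|y_v|/2\ge2.5$. If $\rho\le0$, the right side is at most $6/20$. So $\rho>0$ and $y_u<9\beta|y_v|$.

Now (6) gives $|y_v|/2\le29\beta\rho|y_v|$, that is, $\rho\ge1/(58\beta)$. It follows that $|x_v|\le25\beta\rho$. ∎

**Lemma 4.** *Under Assumption 1, fix a geometry and $r_0>0$, and let $\Gamma=3N2^K\beta^{-2}$. For all $u$ outside a set of probability at most $1/40$, there is no grazing point with*
$$r_0\le|y_v|\le\Gamma r_0\qquad\text{and}\qquad\|\nabla\Phi(y)\|\le2^K.$$
*For an even geometry, the same holds without the condition on $\|\nabla\Phi(y)\|$.*

*Proof.* Deferred to Appendix A.3. ∎

## 4 Lower Bound for Arbitrary Step-Sizes

In this section, the step-sizes and errors may depend on $f$ in any way. This includes line searches, Polyak's rule and learned step-size controllers.

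**Theorem 1.** *Under Assumption 1, every geometry has a set of instances of $\mathcal D_{\beta,\beta}$-probability at least $1/8$ with the following property. Consider any run on such an instance with $\|U_k\|\le\beta/2$ that satisfies one of these conditions:*

- *(a) $\|x^{(k)}\|\le1/(100\beta)$ for all $k<N$;*
- *(b) $t_k\le2^K\beta^{-2}W$ and $\|x^{(k)}\|\le2^K$ for all $k<N$;*
- *(c) $t_k\le2^K\beta^{-2}W$ for all $k<N$, and the geometry is even.*

*Then $f(x^{(k)})>\beta$ for all $k\le N$.*

*Proof.* Take $h=6$ and $\langle e,u\rangle\ge\frac12$. Discard the exceptional sets of Proposition 1 with $r=6$ and of Lemma 4 with $r_0=1$. The remaining probability is at least $\frac12(\frac13-\frac2{40})>\frac18$.

No iterate $y^{(k)}$ with $k<N$ and $|y_v^{(k)}|\ge1$ is grazing. Under (a), this follows from Definition 2. Under (b) or (c), we have $\|y^{(k)}\|\le\Gamma$, so Lemma 4 applies.

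Suppose that $f(x^{(j)})\le\beta$ for some $j\le N$, and fix $s\in[\frac1{40},\frac1{20}]$. Let $z=su+mv$ minimize $\Phi(y)-by_v$ on the line $y_u=s$. A minimizer exists by Lemma 1(1), and its image $x=\nabla\Phi(z)$ has $x_v=b$. Lemma 1(3) gives $x_u<5$, so $z$ is inner. Lemma 1(2) then gives $|m|\le3$.

By (4),
$$s+3\beta|y^{(j)}_v-m|\le\tfrac12y^{(j)}_u+192\beta y^{(j)}_u\le y^{(j)}_u.$$
So $y^{(j)}$ lies in $V_{3\beta}(s,m)$, while $y^{(0)}=0$ does not. By Lemma 2, some inner iterate $y=y^{(k)}$ with $k<N$ satisfies $|y_u-s|\le3\beta|y_v-m|$.

If $|y_v|\ge5$, then $|y_u-s|\le5\beta|y_v|$, and Lemma 3 makes $y$ grazing. Hence $|y_v|<5$ and $\|y\|\le6$. The first $N$ iterates thus cross every level of $[\frac1{40},\frac1{20}]$ within radius $6$. This contradicts Proposition 1. ∎

Taking $K=N^{1/4}$ gives the gap $c/\sqrt N$. Averaging does not help, as we now show by the standard device of hiding the minimizer in an unvisited region (Nemirovski & Yudin, 1983). For $f$ as in (2), put
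$$f^\pm=\max\{f,\ (\beta\pm q)/2\}.$$
By (3), these functions equal $f$ on the open set $\{f>\beta\}$, where we let their oracles agree with that of $f$.

**Corollary 1.** *Under Assumption 1, consider a method that runs (1) for $N$ steps with a fixed geometry and $U_k=0$. Let it choose its step-sizes and its output $\hat x$ as measurable functions of the values and subgradients observed so far. Suppose that its runs on all the functions $f^\pm$ satisfy (a), (b) or (c). Then, for $f\sim\mathcal D_{\beta,\beta}$ and an independent uniform sign,*
$$\mathbb E\big[f^\pm(\hat x)-\min f^\pm\big]\ge\beta/80.$$

*Proof.* Let $f$ belong to the set in Theorem 1. Until it first enters $\{f\le\beta\}$, a run on $f^\pm$ is also a run on $f$. Padding it with zero steps and applying Theorem 1 shows that it never enters this set. The runs on $f^+$ and $f^-$ therefore coincide and have the same output.

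We have $f^++f^-\ge\beta$ everywhere. Evaluating at $p=0$, $q=\mp\beta/5$ gives $\min f^\pm\le2\beta/5$. The two gaps thus sum to at least $\beta/5$. ∎

Under these range conditions, the exponent in Theorem 2 of Tan et al. (2024) cannot be improved by learning, even without gradient noise.

**Remark 1.** The difficulty comes from the unknown direction $u$. If $u$ is fixed, a quadratic mirror map can pass to the coordinates $(\beta p,q)$. In these coordinates $f$ does not depend on $\beta$, and Polyak's step-size converges linearly at an absolute rate (Polyak, 1969).

## 5 Lower Bounds for Predetermined Step-Sizes

In LMD, one schedule is learned for the whole class. We use this to remove the bound on the step-sizes. A very long step throws the iterate backwards, and returning means crossing the valley at a larger scale. The instances with $h=0$ serve this purpose.

For $r\ge5$, fix a minimizer $y^\circ$ of $\Phi$ on the circle $\|y\|=r$. Call $u$ *$r$-regular* if $\langle u,y^\circ\rangle\le-r/2$. This has probability $1/3$.

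**Lemma 5.** *Let $u$ be $r$-regular, $\|y\|\ge r$ and $0\le\epsilon\le\frac1{10}$. If $x=\nabla\Phi(y)$ satisfies $x_u\le0$ and $|x_v|\le\frac14+\epsilon|x_u|$, then*
$$y_u\le-r/5+\epsilon|y_v|.$$

*Proof.* Deferred to Appendix A.4. ∎

When $h=0$, every inner point satisfies the hypothesis on $x$ with $\epsilon=9\beta$.

**Theorem 2.** *Under Assumption 1, fix a geometry and step-sizes $t_0,\dots,t_{N-1}\ge0$. There is a set of instances of $\mathcal D_{\beta,\beta}$-probability at least $1/8$ on which every run with $\|U_k\|\le\beta/2$ satisfies*
$$f(x^{(N)})>\beta/4\qquad\text{or}\qquad\max_{k<N}\|x^{(k)}\|>2^K.$$
*For an even geometry, the first alternative holds on this whole set.*

*Proof.* Let $T=\max_kt_k$. If $T\le\beta^{-2}$, apply Theorem 1. Otherwise put $r=\beta T/12$, so that $r>800$.

Take $h=0$ and an $r$-regular $u$. Discard the exceptional sets of Proposition 1 at radius $r$ and of Lemma 4 with $r_0=r$. The remaining probability exceeds $1/8$.

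Suppose that $f(x^{(N)})\le\beta/4$, and that either the geometry is even or $\|x^{(k)}\|\le2^K$ for all $k<N$. Since $\|y^{(k)}\|\le3NT\le\Gamma r$, no iterate with $k<N$ and $|y_v^{(k)}|\ge r$ is grazing.

*Step 1: the run never enters $V_{2\beta}(r,0)$.* Otherwise Lemma 2 gives an inner iterate $y$ with $|y_u-r|\le2\beta|y_v|$. In particular $\|y\|\ge r/2$. Since $\rho\ge0$ when $h=0$, inequality (6) gives $y_u<9\beta|y_v|$. Hence $r<11\beta|y_v|$, and Lemma 3 makes $y$ grazing, a contradiction.

*Step 2: the longest step throws the run backwards.* This step changes $y_v$ by at least $T/2$, so $|y^{(j)}_v|\ge T/4$ for some $j\le N$. By Step 1, for every $|m|\le r$,
$$y^{(j)}_u-3\beta|y^{(j)}_v-m|<r+3\beta r-\beta T/4\le-r.\tag{7}$$

*Step 3: the run must cross an interval of levels.* Fix $s\in[-r/10,-r/20]$. Let $z=su+mv$ minimize $\Phi(y)-by_v$ on the line $y_u=s$. Its image $x$ has $x_v=b$, so Lemma 1(1) gives $x_us\ge\frac34\|z\|-1>0$. Thus $x_u<0$ and $z$ is inner. Lemma 5 with $\epsilon=0$ shows that $\|z\|<r$.

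By (7), $y^{(j)}\notin V_{3\beta}(s,m)$. By (5), $y^{(N)}\in V_{3\beta}(s,m)$. Lemma 2 gives an inner iterate $y=y^{(k)}$, with $k<N$, such that $|y_u-s|\le3\beta|y_v-m|$. In particular,
$$y_u\ge-r/9-3\beta|y_v|.$$
If $\|y\|\ge r$, Lemma 5 also gives $y_u\le-r/5+9\beta|y_v|$. Together these imply $r\le135\beta|y_v|$ and $y_u\ge-18\beta|y_v|$. Lemma 3 would then make $y$ grazing, with $|y_v|\ge r$.

Hence $\|y\|<r$. The run crosses an interval of length $r/20$ within radius $r$, which contradicts Proposition 1. ∎

A distant iterate has a large objective value, so the second alternative is of no use for the training loss.

**Corollary 2.** *Let $K=\max\{17,N^{1/4}\}$ and $\beta=c/K^2$. For every geometry and every predetermined schedule, with $U_k=0$,*
$$\mathbb E_{f\sim\mathcal D_{\beta,\beta}}\sum_{k=1}^Nf(x^{(k)})\ \ge\ \frac{N\beta}{32}=\Omega(\sqrt N).$$
*The Euclidean geometry with a constant step-size achieves at most $21\sqrt{N+1}$.*

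*Proof.* Let $B$ be the event that $\|x^{(k)}\|>2^K$ for some $k\le N$, and let $A_k=\{f(x^{(k)})>\beta/4\}$. Apply Theorem 2 to the schedule in which $t_k,\dots,t_{N-1}$ are replaced by zero. This gives $\Pr(A_k\cup B)\ge1/8$.

Since $2^K\ge K^4+7\ge N+7$, inequality (3) shows that on $B$ a single term of the sum is at least $N\beta$. In every case,
$$\sum_{k=1}^Nf(x^{(k)})\ge\frac\beta4\sum_{k=1}^N\mathbf 1_{A_k\cup B},$$
and the lower bound follows.

For the upper bound, the standard subgradient estimate with constant step-size $t$ is $\sum_{k=0}^Nf(x^{(k)})\le49/(2t)+9t(N+1)/2$. Take $t=7/(3\sqrt{N+1})$. ∎

The last iterate also obeys a polynomial lower bound with no range condition, although our exponent is weaker.

**Theorem 3.** *Let $\beta=10^{-4}$ and $a=\beta/(100N)$. For every geometry and every predetermined schedule, with $U_k=0$,*
$$\Pr_{f\sim\mathcal D_{a,\beta}}\big(f(x^{(N)})>a/4\big)\ge1/6.$$

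*Proof.* Let $T=\max_kt_k$. Over the whole run, inner gradients increase $y_u$ by at most $aNT=\beta T/100$. If $T<10/\beta$, then $y^{(N)}_u<1/10$. By (4), the run fails whenever $h=6$ and $\langle e,u\rangle\ge\frac12$.

Now let $T\ge10/\beta$. Take $h=0$ and a $(T/4)$-regular $u$, and suppose that $f(x^{(N)})\le a/4$. Let $S$ be the sum of the step-sizes applied to outer gradients. By (5),
$$8\beta S\le\beta T/100+2,$$
so $S\le T/32$. Consequently $y^{(k)}_u\ge-\beta T/4$ for all $k$, and the outer steps move $y_v$ by at most $T/16$ in total.

The longest step is therefore inner, and one of its endpoints has $|y_v|\ge T/2$. Since $|y^{(N)}_v|\le2$, some inner step must start from a point with $|y_v|\ge T/4$. Let $y$ be the first such starting point. Then $|y_v|\le T/4+T+T/16\le2T$, and Lemma 5 gives
$$y_u\le-T/20+18\beta T<-\beta T/4,$$
a contradiction. ∎

**Remark 2.** With $U_k=0$, the results extend to every dimension $n\ge2$. Let $f$ depend on two coordinates only. The dual iterates then stay in a plane, and those two primal coordinates form a run for the restriction of $\Phi$ to that plane. The scale $W$ is that of the restriction.

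## 6 Conclusions

We have exhibited a planar class on which learning the mirror map and the step-sizes improves the unrolled sum of gaps by at most a constant factor over the Euclidean subgradient method. The proof uses no bound on the conditioning of the potential or on its number of parameters. It rests on the monotonicity of the mirror map and the additive dual update. We have not optimized the constants.

One gap remains within this model. For the last iterate of a geometry that is not even, and whose iterates may exceed $2^{N^{1/4}}$, we prove only $\Omega(1/N)$. We do not know whether such excursions can improve the worst-case rate. Our results also leave open what learned geometries can achieve with momentum, on objectives with a fixed smoothness constant, or with errors $U_k$ much larger than $1/\sqrt N$.

## A Deferred Proofs

### A.1 Proof of Lemma 1

Translate so that $y^{(0)}=0$ and $\Phi(0)=0$. Then $\Phi\ge0$, $\psi\ge0$ and $\psi(0)=0$. Since $\psi\le W$ on the unit disc, $\Phi(y)\ge\|y\|-W$. If $W=0$, this contradicts $\nabla\Phi(0)=0$, so we may rescale to $W=1$. Part 1 now follows from Fenchel's equality.

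For part 2, put $H=\langle x,y\rangle$. Then $|y_v|\le1+H$, so $H\le x_uy_u+(1+H)/2$. Hence
$$H\le1+2x_uy_u,\tag{8}$$
and part 2 follows.

For part 3, let $e$ be a unit vector with $\psi(e)=1$, and let $\xi\in\partial\psi(e)$. On the unit disc,
$$\langle\xi,x'-e\rangle\le\psi(x')-1\le0.$$
Thus $\xi=\lambda e$ with $\lambda\ge0$, and taking $x'=0$ gives $\lambda\ge1$. It follows that $\psi(x)\ge\langle e,x\rangle$ whenever $\langle e,x\rangle\ge1$.

Under the hypotheses of part 3, $\langle e,x\rangle\ge(x_u-1)/2\ge2$. So $H\ge\psi(x)\ge(x_u-1)/2$, and (8) gives
$$y_u\ge\frac{x_u-3}{4x_u}\ge\frac1{10}.\qquad∎$$

### A.2 Proof of Proposition 1

Let $E$ be the set of $w$ with $\|w\|\le2r$ whose image $x=\nabla\Phi(w)$ satisfies
$$|x_v-b|\le48\beta(h-x_u).$$

*The area of $E$.* Fix $w$, and hence $x$. Membership in $E$ implies $|x_v-b|\le48\beta(6+\|x\|)$.

If $\|x\|\le1$, this confines $b$ to an interval of length $672\beta$, which has probability at most $1344\beta$. If $\|x\|>1$, write $x_v=\|x\|\sin\phi$ with $\phi$ uniform. Given $b$, the condition confines $\sin\phi$ to an interval of length $672\beta$ inside $[-\frac12,\frac12]$, where its density is below $1$.

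By Tonelli's theorem, $\mathbb E|E|\le1344\beta\cdot4\pi r^2$. By Markov's inequality, outside a set of probability at most $1/40$,
$$|E|\le C\beta r^2\tag{9}$$
for an absolute constant $C$. Fix $(u,b)$ satisfying (9).

*A crossing yields a rectangle.* Suppose that $y$ and $z$ cross the level $s$ within radius $r$, with $\ell=|y_v-z_v|>0$. Consider the points $w$ such that $w_v$ lies in the middle third between $y_v$ and $z_v$, and
$$s-13\beta\ell\le w_u\le s-12\beta\ell.$$
They form a rectangle of area $\beta\ell^2/3$ inside the disc of radius $2r$. We claim that it lies in $E$.

For each $\zeta\in\{y,z\}$,
$$9\beta\ell\le\zeta_u-w_u\le16\beta\ell,\qquad\ell/3\le|w_v-\zeta_v|\le2\ell/3.$$
Since $\zeta$ is inner, these inequalities give $\langle\nabla\Phi(\zeta)-x^*,w-\zeta\rangle\ge0$. By monotonicity of $\nabla\Phi$, also $\langle\nabla\Phi(w)-x^*,w-\zeta\rangle\ge0$. Writing $\nabla\Phi(w)-x^*=p'u+q'v$, this reads
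$$-p'(\zeta_u-w_u)+q'(w_v-\zeta_v)\ge0.$$
The two values of $w_v-\zeta_v$ have opposite signs. For one choice of $\zeta$, the second term is therefore at most $-|q'|\ell/3$. It follows that $p'\le0$ and $|q'|\le-48\beta p'$, so $w\in E$.

*Counting levels.* Let $\omega(s)$ be the length of the slice $E\cap\{w_u=s\}$, so that $\int\omega=|E|$. Define
$$\omega^*(s)=\sup_{\delta>0}\frac1{2\delta}\int_{s-\delta}^{s+\delta}\omega.$$
The Hardy–Littlewood inequality states that $|\{\omega^*>\mu\}|\le3\mu^{-1}\int\omega$ for all $\mu>0$ (Rudin, 1987, Thm. 7.4). Taking $\delta=13\beta\ell$, the rectangle shows that $\omega^*(s)\ge\ell/78$.

Put $\lambda=r/\sqrt N$. The levels crossed with $\ell>\lambda$ lie in a set of measure at most $234|E|/\lambda$. A level crossed with $\ell\le\lambda$ lies within $3\beta\lambda$ of the $u$-coordinate of one of the $N$ listed points. By (9), all crossed levels lie in a set of measure at most
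$$6\beta\lambda N+\frac{234\,C\beta r^2}{\lambda}=(6+234C)\,\beta\sqrt N\,r\le(6+234C)\,c\,r.$$
This is less than $r/300$ when $c$ is small. ∎

### A.3 Proof of Lemma 4

For a grazing point, put $\rho=-x_u\ge1$, $\ell=|y_v|$ and $\sigma=\operatorname{sign}y_v$. Definition 2 gives
$$\langle x,y\rangle\le50\beta\rho\ell.\tag{10}$$
Sort the grazing points in the stated range by $\sigma$, by the dyadic interval containing $\rho$, and by the dyadic interval containing $\ell/r_0$. There are at most $2(K+1)(1+\log_2\Gamma)$ classes.

Take two points $y,y'$ of one class, grazing for directions with polar angles $\theta,\theta'$. Expanding in the two frames gives
$$\langle x,y'\rangle\ge\rho\ell'\big(\sigma\sin(\theta'-\theta)-75\beta\big).$$
On the other hand, Fenchel's inequality, Lemma 1(1) and (10) give
$$\langle x,y'\rangle\le\psi(x)+\Phi(y')\le\langle x,y\rangle+\langle x',y'\rangle\le50\beta(\rho\ell+\rho'\ell')\le200\beta\rho\ell'.$$
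So $\sigma\sin(\theta'-\theta)\le275\beta$. Exchanging the two points gives $|\sin(\theta'-\theta)|\le275\beta$. The directions of one class thus lie in two arcs of total probability at most $275\beta$.

Since $N\le K^4$ and $\beta=c/K^2$, we have $\log_2\Gamma=\mathcal O(K\log(1/c))$. The total probability is $\mathcal O(c\log(1/c))$, which is at most $1/40$ when $c$ is small.

For an even geometry, sort only by $\ell\in[\ell_0,2\ell_0)$. Let $y^\circ$ minimize $\Phi$ on the circle of radius $\ell_0$. Since $\Phi$ is even and nondecreasing along rays from the origin, $\Phi(\pm y^\circ)\le\Phi(y)$. Convexity and (10) give
$$|\langle x,y^\circ\rangle|\le\langle x,y\rangle\le100\beta\rho\ell_0.$$
Hence $|\langle u,y^\circ\rangle|\le125\beta\ell_0$, which has probability at most $125\beta$. Summing over at most $1+\log_2\Gamma$ classes completes the proof. ∎

### A.4 Proof of Lemma 5

Put $\rho=-x_u\ge0$. Since $\Phi$ is nondecreasing along rays from the origin, $\Phi(y^\circ)\le\Phi(y)$. By convexity and $r$-regularity,
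$$\langle x,y\rangle\ge\langle x,y^\circ\rangle\ge\rho r/2-(\tfrac14+\epsilon\rho)r.$$
Add the inequality $\langle x,y\rangle\ge\|y\|-1$, and use $\langle x,y\rangle\le-\rho y_u+(\frac14+\epsilon\rho)|y_v|$. This yields
$$\rho\big(-2y_u+2\epsilon|y_v|-r/2+\epsilon r\big)\ \ge\ \|y\|-\tfrac12|y_v|-r/4-1\ \ge\ r/4-1>0.$$
The bracket is therefore positive, so
$$y_u<-r/4+\epsilon r/2+\epsilon|y_v|\le-r/5+\epsilon|y_v|.\qquad∎$$
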